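\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\tran}{^{\mathsf{T}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rank}{Rank}

\begin{document}

\title{Controllability of Linear Dynamical Systems Under a Class of Nonconvex Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
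\maketitle

\begin{abstract}
Joseph and Murthy characterized the discrete-time linear systems that can be controlled with sparse inputs. We extend their test from the set of sparse vectors to every input set that has countably many piecewise smooth path components and lies at finite Hausdorff distance from a cone. Neither the set nor the cone needs to be convex, the zero input need not be admissible, and the system matrices are arbitrary. This class contains all cones, all bounded semialgebraic sets and all finite unions of polyhedra. The test consists of one covering condition and conditions on the left eigenvectors. In particular, it settles controllability with inputs that are both sparse and bounded. When the cone is replaced by a star-shaped set, we determine exactly when the input set can be exchanged for its convex hull. Examples show that the assumptions cannot be dropped. Finally, we extend the test to inputs that switch between such sets along a finite, strongly connected, aperiodic graph.
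\end{abstract}

\begin{IEEEkeywords}
Linear dynamical systems, controllability, PBH test, sparsity, nonconvex constraints, convex relaxation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A control system is controllable if its inputs can move it between any two states in finitely many steps. For a linear system with free inputs, this is decided by the Popov--Belevitch--Hautus (PBH) test~\cite{Hautus}. Networked systems often allow only $s\geq1$ actuators to be active at a time. Joseph and Murthy~\cite[Theorem~1]{JM} proved that such a system is controllable if and only if it passes the PBH test and $s$ is at least the nullity of the transfer matrix.

Their model lets an active actuator take any real value, and lets the active set change freely. In practice, sparsity is accompanied by other restrictions. For example:
\begin{itemize}
\item A valve or thruster saturates, may push in one direction only, and may have a minimum operating level. Its values then form a set such as $\{0\}\cup[a,b]$.
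\item An agent that must divide a fixed budget among a few nodes of a network chooses sparse points of a simplex. The zero input is not available.
\item A plant may combine on--off devices with continuously adjustable ones, so that its input set is disconnected.
\item Reconfiguration may be slow, so that only one active actuator can be exchanged per step.
\end{itemize}
In the first three cases, the input set is in general neither convex nor a union of subspaces, and neither separation nor rank arguments apply directly. This paper gives a single test for these three cases, and an extension that covers the fourth.

\subsection{Related Literature}
Four lines of work are close to ours.

\subsubsection{Controllability with sparse inputs}
The test of~\cite{JM} was extended by Joseph to nonnegative sparse inputs~\cite{JNonneg}. That result is the closest to ours. We borrow from it the separate treatment of the invertible and nilpotent parts of the system, and the use of basic solutions for the latter. Other sequels study output controllability~\cite{JOut} and actuator scheduling~\cite{BJT}; see~\cite{Survey} for a survey. The input sets in~\cite{JM,JNonneg,JOut,BJT} are particular cones. Adding a bound on the $\ell_\infty$ norm is posed as a problem in~\cite{JM}, and slowly varying supports are proposed for study in~\cite{BJT}.

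\subsubsection{Convex input constraints}
Eigenvector tests are classical for positive inputs~\cite{Brammer,EM} and for bounded inputs that fill a neighborhood of the origin~\cite{Sontag}. Kaba and Camlibel~\cite{KC} give a spectral test for reachability from the origin under convex constraints, which may also involve the state. Their constraint set contains the origin and is \emph{hyperbolic}, i.e., it lies within a bounded distance of its recession cone. Our large-scale assumption is a nonconvex version of hyperbolicity. The extraction of an eigenvector from an invariant polar cone, which ends our main proof, also comes from this literature.

\subsubsection{Convex relaxation}
In continuous time, fast switching mimics convex combinations of inputs. Relaxation is therefore a standard tool there; see~\cite{PTZ} for nonconvex cones, including sparse inputs. Fast switching is unavailable in discrete time, and we replace it with an exact algebraic construction.

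\subsubsection{Nonconvex constraints in discrete time}
With finitely many input values, the reachable set is countable, and even its density depends on the arithmetic of the eigenvalues~\cite{CP}. Fijalkow \emph{et al.}~\cite{FOPSW} proved that reachability of a given state from another is undecidable when the input set is a finite union of affine subspaces. Our test shows that controllability is decidable for these same sets.

\subsection{Our Contributions}
We study three questions:
\begin{enumerate}[label=Q\arabic*]
\item Is there a PBH-type test for nonconvex input sets beyond the sparse ones?\label{q1}
\item When does passing to the convex hull of the input set leave controllability unchanged?\label{q2}
\item What changes if the order in which the actuators are used is restricted?\label{q3}
\end{enumerate}
Our answers use the notions of regular and close sets from Definition~\ref{def:sets} below.
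\begin{enumerate}
\item Section~\ref{sec:test} gives necessary and sufficient conditions for controllability with any regular input set that is close to a cone. The tests of~\cite{JM} and~\cite{JNonneg} are special cases, and so is the answer to the $\ell_\infty$ question of~\cite{JM}.
\item Section~\ref{sec:convex} shows that, for regular sets close to a star-shaped set, nonconvexity creates exactly two obstructions to controllability. The main tool is a time-sharing theorem for invertible transfer matrices.
\item Section~\ref{sec:switch} extends the test to switching along a finite, strongly connected, aperiodic graph.
\end{enumerate}

\textbf{Notation:} We write $\|\cdot\|_0$ for the number of nonzero entries, $\CS\{\cdot\}$ for the column space, and $\conv$ for the convex hull. The $j$th column of $H$ is $H_j$, and $H_{\mathcal S}$ collects the columns indexed by $\mathcal S$. Sums of sets are Minkowski sums, and finite sets count as countable. A \emph{left eigenpair} of $D\in\bbR^{N\times N}$ is a pair $(\lambda,z)$ with $0\neq z\in\bbC^N$ and $z\tran D=\lambda z\tran$.

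\section{System Model}
Let $D\in\bbR^{N\times N}$ have rank $R_D$, let $H\in\bbR^{N\times L}$, and let $\U\subseteq\bbR^L$ be nonempty. The system is
\begin{equation}\label{eq:sys}
x_k=Dx_{k-1}+Hh_k,\qquad h_k\in\U .
\end{equation}

\begin{defn}[$\U$-controllability]
The system is \emph{$\U$-controllable} if, for all $x,y\in\bbR^N$, there are $K\geq1$ and $h_1,\ldots,h_K\in\U$ that lead from $x_0=x$ to $x_K=y$.
\end{defn}

Only $\V=H\U$ matters here, so we also say that the pair $(D,\V)$ is controllable. The states reachable from the origin are described by
\begin{equation*}
\R_K(D,\V)=\sum_{k=0}^{K-1}D^k\V,\quad \R(D,\V)=\bigcup_{K\geq1}\R_K(D,\V).
\end{equation*}

\begin{defn}[Input sets]\label{def:sets}
A nonempty set is \emph{star-shaped} if it is stable under multiplication by every $t\in[0,1]$. It is a \emph{cone} if this holds for every $t\geq0$. Two sets are \emph{close} if their Hausdorff distance is finite. A set is \emph{regular} if it is a countable union of pieces such that any two points of a piece are joined, within the set, by a continuous path that is $C^1$ except at finitely many points.
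\end{defn}

None of these notions requires a set to be convex or closed. Semialgebraic sets~\cite{BCR}, star-shaped sets and countable unions of convex sets are regular. Bounded sets and finite unions of polyhedra are close to cones. Finite unions of arbitrary convex sets are close to star-shaped sets, as one sees by translating each of them to contain the origin. Being regular, being close to a cone and being close to a star-shaped set are each preserved by linear maps, translations, finite unions and finite sums.

\section{Necessary and Sufficient Conditions for Constrained Controllability}\label{sec:test}
We begin with \ref{q1}. The last step of a trajectory shows that every reachable state lies in $\CS\{D\}+H\U$. Also, for a left eigenpair $(\lambda,z)$, the scalar $z\tran x_k$ obeys a first-order recursion whose inputs range over
\begin{equation*}
\Z(z)=\{z\tran Hh:h\in\U\}\subseteq\bbC .
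\end{equation*}
This recursion must not be trapped in a countable set or on one side of a threshold. Our main result says that nothing else can go wrong.

\begin{theorem}\label{thm:main}
Let $\U$ be regular and close to a cone. The system \eqref{eq:sys} is $\U$-controllable if and only if
\begin{enumerate}[label=\textup{(C\arabic*)},start=0,leftmargin=*]
\item $\CS\{D\}+H\U=\bbR^N$,
\end{enumerate}
and every left eigenpair $(\lambda,z)$ of $D$ with $\lambda\neq0$ satisfies the following:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item $\Z(z)$ is uncountable;
\item if $|\lambda|\neq1$, then $\Z(z)$ is unbounded;
\item if $\lambda>0$, $\lambda\neq1$ and $z$ is real, then $\sup\Z(z)=\infty$;
\item if $\lambda=1$ and $z$ is real, then $\sup\Z(z)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Some remarks follow.
\begin{itemize}
\item Let $\U$ be the set of $s$-sparse vectors, $s\geq1$. Then $\Z(z)$ contains a line unless $z\tran H=0$, so (C1)--(C4) form the PBH test at $\lambda\neq0$. Finitely many proper subspaces cannot cover $\bbR^N$. Hence (C0) means that $\Rank[D\ \ H_{\mathcal S}]=N$ for some $|\mathcal S|\leq s$, that is, $\Rank[D\ \ H]=N$ and $s\geq N-R_D$. This recovers~\cite[Theorem~1]{JM}.
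\item The conditions are necessary for every $\U$. Closeness to a cone is used only for nonzero eigenvalues off the unit circle. If there are none, the theorem holds for every regular $\U$.
\item A semialgebraic set is uncountable exactly when it has a non-isolated point. So, for rational semialgebraic data, (C0)--(C4) are first-order statements about the reals, and they are decidable by the Tarski--Seidenberg theorem~\cite{BCR}. In particular, controllability is decidable for finite unions of rational polyhedra, although state-to-state reachability is not~\cite{FOPSW}. We do not claim a polynomial running time in this generality.
\end{itemize}

\subsection{Sparse Inputs with Amplitude Constraints}
Let actuator $j$ take values in a set $\mathcal A_j\subseteq\bbR$ that contains $0$ and is a finite union of points and intervals. This covers saturation, one-sided action, dead zones and finitely many levels. For $1\leq s\leq L$, put
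\begin{equation*}
\U_s=\{h\in\mathcal A_1\times\cdots\times\mathcal A_L:\|h\|_0\leq s\}.
\end{equation*}

\begin{cor}\label{cor:amp}
The following statements hold for $1\leq s\leq L$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The system is $\U_s$-controllable if and only if it is $\U_L$-controllable and $\CS\{D\}+H\U_s=\bbR^N$.
\item If every $\mathcal A_j$ is an interval, the last condition can be replaced by $s\geq N-R_D$.
\item Let $0<\rho<\infty$. The system is controllable with $\|h_k\|_0\leq s$ and $\|h_k\|_\infty\leq\rho$ if and only if $(D,H)$ passes the PBH test and every eigenvalue of $D$ has modulus one.
\end{enumerate}
\end{cor}
\begin{proof}
The set $\U_s$ is a finite union of products of intervals, so Theorem~\ref{thm:main} applies.

(a) The set $z\tran H\U_s$ contains the union of the sets $(z\tran H_j)\mathcal A_j$ and is contained in their sum. Being countable, bounded, bounded above or nonpositive is preserved by finite sums. Hence (C1)--(C4) do not depend on $s$.

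(b) The inequality is necessary by the first remark above. Conversely, suppose that it holds and that the system is $\U_L$-controllable. We work modulo $\CS\{D\}$, in dimension $N-R_D$. There, $H\U_L$ is the whole space. It is also close to the convex cone generated by the vectors $\sigma H_j$ with $\sigma=\pm1$ and $\sigma[0,\infty)\subseteq\mathcal A_j$. So this cone is the whole space. By Carath\'eodory's theorem, each point is a nonnegative combination of at most $N-R_D$ linearly independent generators. This gives (C0) for $\U_s$.

(c) For bounded inputs, (C0) excludes the eigenvalue $0$, and (C2) excludes all other eigenvalues off the unit circle. Conditions (C1) and (C4) reduce to $z\tran H\neq0$.
\end{proof}

Part (b) with $\mathcal A_j=[0,\infty)$ is the theorem of~\cite{JNonneg}. Part (c), which is classical for $s=L$~\cite{Sontag}, answers the question raised in~\cite{JM}.

\subsection{Sparse Inputs with Budget Constraints}
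The test also handles constraints that couple the actuators. Each linear equation on nonnegative inputs costs at most one more active actuator.

\begin{cor}
Let $\mathcal P=\{h\geq0:Ch=b\}$ be nonempty, let $r=\Rank C$, and let $s\geq r+\max\{1,N-R_D\}$. The system is controllable with the $s$-sparse vectors of $\mathcal P$ if and only if it is $\mathcal P$-controllable.
\end{cor}
\begin{proof}
Both sets are finite unions of polyhedra. It suffices to transfer (C0)--(C4) from $\mathcal P$ to its sparse part. Let $\mathcal E$ be the union of the vertices and the bounded and unbounded edges of $\mathcal P$. Its points are $(r+1)$-sparse. Since $\mathcal P$ contains no line, $\mathcal E$ is connected, and every real linear function has the same supremum on $\mathcal E$ as on $\mathcal P$. This transfers (C2)--(C4). A linear function with countably many values on $\mathcal E$ is constant on $\mathcal E$, and hence on $\mathcal P$. This transfers (C1).

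Finally, $y-Hh\in\CS\{D\}$ amounts to $N-R_D$ linear equations in $h$. If they have a solution in $\mathcal P$, they have a basic feasible solution, with at most $r+N-R_D$ nonzero entries. This transfers (C0).
\end{proof}

\subsection{Illustrative Examples}
In the first example, the input can never be switched off.

\begin{exam}
Let
\begin{equation*}
D=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad H=\begin{bmatrix}0\\1\end{bmatrix},\quad \U=\{-1\}\cup[1,1+\epsilon].
\end{equation*}
The left eigenvectors are the multiples of $z=[0\ \ 1]\tran$, and $\Z(z)=\U$. So the system is $\U$-controllable for every $\epsilon>0$, although it has no equilibrium. For $\epsilon=0$, it fails (C1).
\end{exam}

Neither assumption of Theorem~\ref{thm:main} can be dropped. For regularity, take $D=H=1$ and let $\U$ be an uncountable proper additive subgroup of $\bbR$. The need for a large-scale assumption is already known for convex sets~\cite[Remark~4.5]{KC}. Here is a short instance.

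\begin{exam}\label{ex:parabola}
Let $H=I$,
\begin{equation*}
D=\begin{bmatrix}1/2&0\\1&1/2\end{bmatrix},\qquad \U=\{(a,b):b\leq-a^2\}.
\end{equation*}
The left eigenvectors are the multiples of $z=[1\ \ 0]\tran$, and $\Z(z)=\bbR$. So (C0)--(C4) hold. However, for $h=(a,b)\in\U$, the second entry of $D^kh$ is $2^{-k}(2ka+b)\leq k^22^{-k}$. Starting from the origin, the second state therefore never exceeds $\sum_kk^22^{-k}=6$.
\end{exam}

\section{Convexifying the Input Set}\label{sec:convex}
We turn to \ref{q2}. The next result applies to a larger class of sets, which includes Example~\ref{ex:parabola} and the set of $s$-sparse points of any convex set, whenever it is nonempty.

\begin{theorem}\label{thm:convex}
Let $\U$ be regular and close to a star-shaped set. The system \eqref{eq:sys} is $\U$-controllable if and only if it is $(\conv\U)$-controllable and $\U$ satisfies \textup{(C0)} and \textup{(C1)}.
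\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

To imitate a convex combination of inputs, one has to apply its terms at different times. They are then multiplied by different powers of $D$, and they occupy time slots that other inputs need. The following result overcomes both difficulties, and underlies Theorems~\ref{thm:main} and~\ref{thm:convex}.

\begin{theorem}[Time sharing]\label{thm:share}
Let $D$ be invertible. There are an invertible matrix $\Phi$ and an integer $c\geq0$, depending only on $D$, such that
\begin{equation*}
\Phi\,\R_K(D,\conv\T)\subseteq\R_{K+c}(D,\T)
\end{equation*}
for every star-shaped set $\T\subseteq\bbR^N$ and every $K\geq1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:share}.
\end{proof}

As a consequence, let $D$ be invertible and $\U$ star-shaped. If $K$ inputs from $\conv\U$ suffice for all transfers, then $K+c$ inputs from $\U$ suffice. The overhead does not depend on $H$, $\U$ or $K$.

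Theorem~\ref{thm:convex} fails without its large-scale assumption, even for a connected semialgebraic set containing the origin.

\begin{exam}\label{ex:curves}
Let $D=\mathrm{diag}(1/4,1/2)$, $H=I$ and
\begin{equation*}
\U=\{(-t^2,t):t\geq0\}\cup\{(t^4,-t):t\geq0\}.
\end{equation*}
No nonzero linear function is bounded above on $\U$, so $\conv\U=\bbR^2$. Conditions (C0) and (C1) also hold. Suppose that $(0,y)$ is reachable from the origin. Let $I_1$ and $I_2$ index the powers $D^k$ that multiply points of the first and second curve, and let $t_k$ be their parameters. The first coordinate gives, for some $a\geq0$,
\begin{equation*}
\sum_{k\in I_1}4^{-k}t_k^2=\sum_{k\in I_2}4^{-k}t_k^4=a^4 .
\end{equation*}
Hence $\sum_{k\in I_1}2^{-k}t_k\geq a^2$, and $t_k\leq2^{k/2}a$ for $k\in I_2$. It follows that $y\geq a^2-a\sum_{k\geq0}2^{-k/2}\geq a^2-4a\geq-4$. So the system is not $\U$-controllable.
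\end{exam}

\section{Inputs with Restricted Switching}\label{sec:switch}
To answer \ref{q3}, let $\calG$ be a finite directed graph, with loops allowed. Each vertex $i$ carries a nonempty set $\U^{(i)}\subseteq\bbR^L$. Inputs $h_1,\ldots,h_K$ \emph{follow} a walk $i_0,\ldots,i_K$ if $h_k\in\U^{(i_k)}$ for all $k\geq1$. The system is \emph{$\calG$-controllable} if, from every initial vertex, any state can be steered to any state by inputs that follow a walk. Let $\R^{\calG}_N$ be the set of sums $\sum_{k=1}^ND^{N-k}Hh_k$ over inputs that follow a walk of length $N$.

\begin{theorem}\label{thm:graph}
Let $\calG$ be strongly connected and aperiodic, and let each $\U^{(i)}$ be regular and close to a cone. The system is $\calG$-controllable if and only if the following hold:
\begin{enumerate}[label=\textup{(G\arabic*)},start=0,leftmargin=*]
\item $\CS\{D^N\}+\R_N^{\calG}=\bbR^N$;
\item the set $\bigcup_i\U^{(i)}$ satisfies \textup{(C1)--(C3)};
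\item for each real $z\neq0$ with $z\tran D=z\tran$, some inputs following a closed walk satisfy $\sum_kz\tran Hh_k>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{cor}
Let the vertices of $\calG$ be all supports of size $s$, where $1\leq s\leq L$, each carrying the vectors supported in it. If $\calG$ is strongly connected and has a loop at every vertex, then the system is $\calG$-controllable if and only if $(D,H)$ passes the PBH test and $s\geq N-R_D$.
\end{cor}
\begin{proof}
Necessity follows from~\cite[Theorem~1]{JM}. Conversely, the PBH test and the loops give (G1) and (G2). Some support $\mathcal S$ satisfies $\CS\{D\}+\CS\{H_{\mathcal S}\}=\bbR^N$. Iterating this identity $N$ times gives (G0), using the walk that stays at $\mathcal S$.
\end{proof}

For instance, allowing at most one actuator to be exchanged per step does not affect controllability.

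\section{Conclusions}
We extended the sparse PBH test to all regular input sets that are close to a cone, and to switching among such sets along a strongly connected aperiodic graph. For regular sets close to a star-shaped set, we showed that (C0) and (C1) are all that separates the system from its convex relaxation. These results do not cover every unbounded semialgebraic set. Example~\ref{ex:curves} shows that a criterion for all such sets needs information beyond (C0), (C1) and the convex hull, and we leave that problem open.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\V=H\U$. The proof has six steps:
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item We show that the conditions are necessary.
\item We use (C0) to reduce sufficiency to invertible $D$.
\item We construct a periodic trajectory that can be perturbed in every direction. It replaces the missing equilibrium.
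\item We show that such perturbations correct bounded errors in the stable modes and arbitrary errors in the others.
\item We combine these steps with Theorem~\ref{thm:share}, whose proof is independent of this appendix, into a sufficient condition.
\item We derive that condition from (C1)--(C4).
\end{enumerate}
Three elementary facts are used throughout.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A proper convex subset of a finite-dimensional space lies in a closed half-space. So a convex set that is close to the whole space equals it.
\item If $\X$ and $\Y$ are close, so are their convex hulls. If they also lie in an invariant subspace on which $A$ has spectral radius below one, then $\R(A,\X)$ and $\R(A,\Y)$ are close, because $\sum_k\|A^k\|$ converges on that subspace.
\item If $0\in\X$, the sets $\R_K(A,\X)$ increase with $K$. Hence $\R(A^p,\R_p(A,\X))=\R(A,\X)$, and this set is convex when $\X$ is.
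\end{enumerate}

\subsection{Necessity}
Here $\U$ is arbitrary. The last step of a trajectory gives (C0). For a left eigenpair, $\xi_k=z\tran x_k$ satisfies $\xi_k=\lambda\xi_{k-1}+\eta_k$ with $\eta_k\in\Z(z)$. Note that $z\tran\bbR^N$ contains a line.

If (C1) fails, only countably many values are reachable from $\xi_0=0$.

If (C2) fails, then $|\eta_k|\leq\beta$ for some $\beta>0$. When $|\lambda|<1$, starting from $\xi_0=0$ gives $|\xi_k|\leq\beta/(1-|\lambda|)$. When $|\lambda|>1$, starting from $|\xi_0|>\beta/(|\lambda|-1)$ makes $|\xi_k|$ increase, so the origin is never reached.

If (C3) fails, then $\eta_k\leq\beta$ for some $\beta>0$. When $\lambda<1$, starting from $\xi_0=0$ gives $\xi_k\leq\beta/(1-\lambda)$. When $\lambda>1$, starting from $\xi_0<-\beta/(\lambda-1)$ makes $\xi_k$ decrease.

If (C4) fails, $\xi_k$ never increases. In each case, the system is not controllable.

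\subsection{Removing the zero eigenvalue}
Let $E=\CS\{D^N\}$, and let $P$ be the projection onto $E$ along $\ker D^N$. Then $PD=DP$, and $D|_E$ is invertible. Suppose that (C0) holds and that $(D|_E,P\V)$ is controllable; the latter is trivial if $E=\{0\}$. Iterating (C0) gives
\begin{equation*}
\bbR^N=\CS\{D^N\}+\R_N(D,\V).
\end{equation*}
Write the target as $y=D^Nw+r$ with $r\in\R_N(D,\V)$. First steer to a state $x$ with $Px=Pw$, so that $D^Nx=D^Nw$. The $N$ inputs that produce $r$ then lead to $y$. Thus $(D,\V)$ is controllable.

If $\zeta$ is a left eigenvector of $D|_E$, viewed as a functional, then $z\tran=\zeta P$ is one of $D$, with the same eigenvalue and with $z\tran\V=\zeta(P\V)$. So (C1)--(C4) pass to $(D|_E,P\V)$, as do the assumptions on the input set. From now on, $D$ is invertible.

\subsection{A periodic trajectory}
Call a prime $p$ \emph{separating} for the invertible matrix $D$ if, for each eigenvalue $\lambda$ and each $p$th root of unity $\omega\neq1$, the number $\omega\lambda$ is neither an eigenvalue nor a positive real. An offending $\omega$ has order $p$ and is one of the finitely many numbers $\lambda'/\lambda$ and $|\lambda|/\lambda$, where $\lambda,\lambda'$ are eigenvalues. Hence all large primes are separating.

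\begin{lemma}\label{lem:periodic}
Let $D$ be invertible, let $\V$ be regular, and assume \textup{(C1)} and \textup{(C4)}. Then there are $p\geq1$ and $\bar x\in\bbR^N$ such that $(I-D^p)\bar x$ is an interior point of $\R_p(D,\V)$.
\end{lemma}
\begin{proof}
Call $w$ a \emph{velocity} if $w=\gamma'(0)$ for a $C^1$ curve $\gamma:(-1,1)\to\V$. If $z\tran w=0$ for all velocities, then $z\tran v$ is constant on each piece of $\V$, so $z\tran\V$ is countable. By (C1), no left eigenvector has this property. The classical PBH test then shows that the vectors $D^kw$, with $k\geq0$ and $w$ a velocity, span $\bbR^N$.

Since $D$ is invertible, the vectors with $k\geq m$ also span $\bbR^N$, for every $m$. We can therefore choose, one at a time, exponents $k_1<\cdots<k_N$ and curves $\gamma_i$ in $\V$ such that the vectors $D^{k_i}\gamma_i'(0)$ form a basis. By the inverse function theorem, the image of $(t_1,\ldots,t_N)\mapsto\sum_iD^{k_i}\gamma_i(t_i)$ has an interior point. Fixing the inputs at the other times, we obtain a nonempty open set $\Omega\subseteq\R_K(D,\V)$, where $K=k_N+1$.

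Let $\pi$ be the quotient map onto $Q=\bbR^N/\CS\{I-D\}$, so that $\pi D=\pi$. We claim that, for all large $p$, the interior of $\R_p(D,\V)$ meets $\ker\pi$. This is clear if $Q=\{0\}$. Otherwise, (C4) says that no nonzero functional on $Q$ is nonpositive on $\pi\V$. Hence there are $v_1,\ldots,v_l\in\V$ such that $0$ is interior to $\conv\{\pi v_1,\ldots,\pi v_l\}$.

The set $\pi\Omega$ contains an open ball with some center $a$ and radius $\delta>0$. Fix an integer $m$ with $m\delta>\sum_i\|\pi v_i\|$. The set
\begin{equation*}
\Omega'=\sum_{j=0}^{m-1}D^{jK}\Omega\subseteq\R_{mK}(D,\V)
\end{equation*}
is open, and $\pi\Omega'$ contains the open ball with center $ma$ and radius $m\delta$. For every large integer $n$, we can write $-ma=\sum_i\theta_i\pi v_i$ with $\theta_i\geq0$ and $\sum_i\theta_i=n$. Round the $\theta_i$ to nonnegative integers $n_i$ with $\sum_in_i=n$ and $|n_i-\theta_i|\leq1$. Using each $v_i$ exactly $n_i$ times gives $r\in\R_n(D,\V)$ with $\|\pi r+ma\|<m\delta$. So $-\pi r\in\pi\Omega'$. The open subset $\Omega'+D^{mK}r$ of $\R_{mK+n}(D,\V)$ therefore meets $\ker\pi$, which proves the claim.

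Finally, take $p$ to be a large separating prime. No eigenvalue of $D$ is a $p$th root of unity other than $1$, so $I+D+\cdots+D^{p-1}$ is invertible. Hence $\CS\{I-D^p\}=\CS\{I-D\}=\ker\pi$, and the lemma follows.
\end{proof}

\subsection{Correcting errors}
For an invertible matrix, let $E_-$, $E_1$ and $E_+$ be the real spectral subspaces for the eigenvalues of modulus less than, equal to and greater than one. Let $P_-$ and $P_+$ be the spectral projections onto $E_-$ and $E_+$.

\begin{lemma}\label{lem:exact}
Let $A$ be invertible, with spectral subspaces as above, and let $\W$ contain an open ball $\mathcal B$ centered at the origin. If $\R(A,P_-\W)$ is close to $E_-$, then $\R(A,\W)=\bbR^N$.
\end{lemma}
\begin{proof}
Put $\X=\R(A,P_-\W)$, and let every point of $E_-$ be within distance $d$ of $\X$. Every point of $E_-=A^kE_-$ is then within $d\,\|A^k|_{E_-}\|$ of $A^k\X$. For large $k$, this is less than the radius of $\mathcal B$. Since $0\in\mathcal B\cap E_-\subseteq P_-\W$, we get
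\begin{equation*}
E_-=(\mathcal B\cap E_-)+A^k\X\subseteq\X .
\end{equation*}

Next, put $E'=E_1\oplus E_+$ and $\Y=\R(A,\mathcal B\cap E')$. If $\Y\neq E'$, then by (F1) and (F3) some nonzero functional $\zeta$ on $E'$ is bounded above on $\Y$. This forces $\sum_k\|\zeta A^k|_{E'}\|<\infty$, and so $\zeta A^k|_{E'}\to0$. That is impossible, because $A|_{E'}$ has no eigenvalue of modulus below one. Hence $\Y=E'$.

Given $y\in\bbR^N$, the first part provides $K$ and $r\in\R_K(A,\W)$ with $P_-r=P_-y$. Then $y\in r+E'=r+A^K\Y\subseteq\R(A,\W)$.
\end{proof}

\subsection{A sufficient condition}
\begin{prop}\label{prop:core}
Let $D$ be invertible, and let $\V$ be regular and close to a star-shaped set $\T$. Assume \textup{(C1)}, \textup{(C4)} and
\begin{equation}\label{eq:hyp}
\begin{aligned}
\R(D,\conv P_-\T)&=E_-,\\
\R(D^{-1},\conv P_+\T)&=E_+,
\end{aligned}
\end{equation}
where the spectral subspaces are those of $D$. Then $(D,\V)$ is controllable.
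\end{prop}
\begin{proof}
Theorem~\ref{thm:share}, applied to $D|_{E_-}$ and to $D^{-1}|_{E_+}$, removes the convex hulls from \eqref{eq:hyp}:
\begin{equation}\label{eq:noconv}
\R(D,P_-\T)=E_-,\qquad\R(D^{-1},P_+\T)=E_+ .
\end{equation}
Take $p$ and $\bar x$ from Lemma~\ref{lem:periodic}, and set
\begin{equation*}
A=D^p,\qquad\W=\R_p(D,\V)-(I-A)\bar x .
\end{equation*}
The shifted states $e_j=x_{jp}-\bar x$ obey $e_j=Ae_{j-1}+w_j$, where $w_j\in\W$ can be chosen freely. The matrix $A$ has the same subspaces $E_-,E_1,E_+$ as $D$. The set $\W$ contains a ball about the origin and is close to $\R_p(D,\T)$.

By (F2), the set $\R(A,P_-\W)$ is close to $\R(A,\R_p(D,P_-\T))$. The latter equals $E_-$ by (F3) and \eqref{eq:noconv}. By Lemma~\ref{lem:exact}, every $e\in\bbR^N$ is reachable from $e_0=0$.

Now consider the pair $(A^{-1},-A^{-1}\W)$. Its stable subspace is $E_+$, and its input set contains a ball about the origin. The set $-A^{-1}P_+\W$ is close to
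\begin{equation*}
-D^{-p}\R_p(D,P_+\T)=-D^{-1}\R_p(D^{-1},P_+\T).
\end{equation*}
As before, $\R(A^{-1},-A^{-1}P_+\W)$ is close to $-D^{-1}\R(D^{-1},P_+\T)=E_+$. By Lemma~\ref{lem:exact}, every $e$ has the form $-\sum_{j=1}^KA^{-j}w_j$ with $w_j\in\W$. Equivalently, $A^Ke+\sum_{j=1}^KA^{K-j}w_j=0$, so these inputs steer $e$ to $0$.

Thus every state can be steered to $\bar x$, and from $\bar x$ to every state.
\end{proof}

\subsection{Completing the proof}
Let $\V$ be close to a cone $\T$. It remains to deduce \eqref{eq:hyp} from (C2) and (C3). The set $\Gamma=\R(D,\conv P_-\T)$ is a convex cone that contains $P_-\T$ and satisfies $D\Gamma\subseteq\Gamma$. Suppose that $\Gamma\neq E_-$. By (F1), the functionals on $E_-$ that are nonpositive on $\Gamma$ form a nonzero closed convex cone $\Gamma^\circ$. It is invariant under the injective map $\zeta\mapsto\zeta D$. There are two cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
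\item The invariant subspace $\Gamma^\circ\cap(-\Gamma^\circ)$ is nonzero. Its complexification contains an eigenvector $\zeta$, which vanishes on $\Gamma$. Then $z\tran=\zeta P_-$ is a left eigenvector of $D$ with $0<|\lambda|<1$ and $z\tran\T=\{0\}$. So $z\tran\V$ is bounded, contrary to (C2).
\item The cone $\Gamma^\circ$ contains no line. It then has a compact convex base. Apply Brouwer's theorem to the map $\zeta\mapsto\zeta D$, rescaled to take values in this base. We get a nonzero $\zeta\in\Gamma^\circ$ with $\zeta D=\lambda\zeta$ and $0<\lambda<1$. The real left eigenvector $z\tran=\zeta P_-$ is nonpositive on $\T$. So $z\tran\V$ is bounded above, contrary to (C3).
\end{enumerate}
Hence $\Gamma=E_-$. The same argument for $D^{-1}$ on $E_+$ produces eigenvalues of $D$ with $|\lambda|>1$ in case (a) and $\lambda>1$ in case (b). This gives the second equality in \eqref{eq:hyp}, and Proposition~\ref{prop:core} completes the proof.\hfill$\square$

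\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
Necessity follows from $\U\subseteq\conv\U$ and Step A of Appendix~\ref{app:main}.

For sufficiency, let $\V=H\U$ be close to the star-shaped set $\T$. Controllability of $(D,\conv\V)$ passes to $(D|_E,\conv P\V)$. So, by Step B, we may assume that $D$ is invertible. By Step A, the set $\conv\V$ satisfies (C4). A real linear function has the same supremum on $\V$ as on $\conv\V$, so $\V$ satisfies (C4) too.

With inputs in $\conv\V$, every state is reachable from the origin. Hence $\R(D,\conv P_-\V)=E_-$. Also, every $x$ can be steered to the origin, so $D^Kx+\sum_{k<K}D^kv_k=0$ for some $K$ and $v_k\in\conv\V$. Multiplying by $D^{1-K}$ shows that $-Dx\in\R(D^{-1},\conv\V)$. Hence $\R(D^{-1},\conv P_+\V)=E_+$.

By (F2), the two left-hand sides of \eqref{eq:hyp} are close to $E_-$ and $E_+$, respectively. They are convex by (F3), so \eqref{eq:hyp} holds by (F1). Proposition~\ref{prop:core} now applies.\hfill$\square$

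\section{Proof of Theorem~\ref{thm:share}}\label{app:share}
We first construct nonnegative weights that have the same effect on the state in every residue class of times. We then use such weights twice: once to split a convex combination over disjoint times, and once to free the time slots needed for this.

\subsection{Weights with equal effects}
We use a theorem of Poincar\'e, which is the two-variable case of P\'olya's theorem~\cite[Section~2.24]{HLP}: if a real polynomial $g$ is positive on $[0,\infty)$, then $(1+t)^mg(t)$ has nonnegative coefficients for some $m$. After rescaling $t$, the factor $1+t$ may be replaced by $\alpha+t$, for any $\alpha>0$. Separating primes are as defined before Lemma~\ref{lem:periodic}.

\begin{lemma}\label{lem:weights}
Let $p$ be a separating prime for the invertible matrix $D$. There are numbers $a_0,\ldots,a_d\geq0$ with sum one, and an invertible matrix $M$, such that
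\begin{equation}\label{eq:weights}
\sum_{k\equiv j\ (\mathrm{mod}\ p)}a_kD^k=M\quad\text{for every integer }j.
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic polynomial of $D$, and put
\begin{equation*}
g(t)=\prod_{\omega^p=1,\ \omega\neq1}\chi(\omega t).
\end{equation*}
Conjugation permutes the factors, so $g$ is real. Its roots are the numbers $\omega^{-1}\lambda$, where $\lambda$ is an eigenvalue of $D$. None of them is an eigenvalue or lies in $[0,\infty)$. In particular, $g$ or $-g$ is positive on $[0,\infty)$.

Choose $\alpha>0$ such that $-\alpha$ is not an eigenvalue. By Poincar\'e's theorem, for some $m$, a real multiple $f(t)=\sum_{k=0}^da_kt^k$ of $(\alpha+t)^mg(t)$ has nonnegative coefficients with sum one. No root of $f$ is an eigenvalue, so $f(D)$ is invertible. For each $p$th root of unity $\omega\neq1$, the polynomial $g(\omega t)$ has the factor $\chi(t)$. So $f(\omega D)=0$ by the Cayley--Hamilton theorem. Therefore,
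\begin{equation*}
\sum_{k\equiv j\ (\mathrm{mod}\ p)}a_kD^k=\frac1p\sum_{\omega^p=1}\omega^{-j}f(\omega D)=\frac1pf(D),
\end{equation*}
and we take $M=f(D)/p$.
\end{proof}

\subsection{Splitting one convex combination}
Fix a separating prime $p\geq N+1$, with $a_k$, $d$ and $M$ as in Lemma~\ref{lem:weights}. By Carath\'eodory's theorem, any $u\in\conv\T$ is a convex combination $\sum_{j=0}^{p-1}\theta_jv_j$ of points $v_j\in\T$. Apply \eqref{eq:weights} with the residue $j$ to the $j$th term. This gives
\begin{equation*}
Mu=\sum_{k=0}^dD^k\bigl(a_k\,\theta_{k\bmod p}\,v_{k\bmod p}\bigr).
\end{equation*}
Each vector in parentheses lies in $\T$, because $\T$ is star-shaped. Hence
\begin{equation}\label{eq:split}
M\conv\T\subseteq\R_{d+1}(D,\T).
\end{equation}

\subsection{Freeing the time slots}
Fix a separating prime $q\geq d+1$, and let $a'_0,\ldots,a'_{d'}$ and $M'$ be given by Lemma~\ref{lem:weights} for $q$. Let $x=\sum_{k<K}D^ku_k$ with $u_k\in\conv\T$. Apply \eqref{eq:weights} with the residue $-k$ modulo $q$ to the $k$th term. This gives
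\begin{equation*}
M'x=\sum_{n\geq0}D^{nq}u'_n,\qquad u'_n=\sum_{i+k=nq}a'_iu_k,
\end{equation*}
where only terms with $nq<K+d'$ occur. The weights in each $u'_n$ are nonnegative, and their sum is at most one. Since $0\in\T$, we have $u'_n\in\conv\T$.

The matrix $M$ commutes with $D$, so $MM'x=\sum_nD^{nq}Mu'_n$. By \eqref{eq:split}, the $n$th term is produced by inputs from $\T$ attached to the powers $D^{nq},\ldots,D^{nq+d}$. These ranges of exponents are disjoint because $q>d$. Using the zero input at all other times, we get $MM'x\in\R_{K+d+d'}(D,\T)$. The theorem holds with $\Phi=MM'$ and $c=d+d'$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
\subsection{Necessity}
Run the system along any walk for $N$ steps, and then steer it to a target $y$, starting from the vertex reached. The last $N$ steps of the combined trajectory show that $y\in\CS\{D^N\}+\R_N^{\calG}$. This is (G0). Next, $\calG$-controllability implies controllability with $\bigcup_i\U^{(i)}$, which gives (G1).

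Suppose that (G2) fails for $z$. Every vertex lies on a cycle, so each $\sigma_i=\sup z\tran H\U^{(i)}$ is finite. The $\sigma_i$ have a nonpositive sum along every closed walk. Any walk decomposes into cycles and a path without repeated vertices. Hence $z\tran x_K-z\tran x_0$ is bounded above over all trajectories, and the system is not $\calG$-controllable.

\subsection{Sufficiency}
Since $\calG$ is strongly connected and aperiodic, there is $m$ such that any two vertices are joined by walks of every length at least $m$. Fix a vertex $o$. Let $\V_p$ be the set of sums $\sum_{k=1}^pD^{p-k}Hh_k$ over inputs that follow a closed walk of length $p\geq m$ at $o$. It is a finite union of sums of linear images of the sets $\U^{(i)}$, so it is regular and close to a cone.

Take $E$ and $P$ as in Step B of Appendix~\ref{app:main}. We claim that $(D^p|_E,P\V_p)$ is controllable when $p$ is a large separating prime for $D|_E$. We may assume that $E\neq\{0\}$, and we check the conditions of Theorem~\ref{thm:main}. Condition (C0) holds because $D^p|_E$ is invertible.

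For an eigenvalue $\lambda$ of $D|_E$, we have $D^p-\lambda^pI=\prod_{\omega^p=1}(D-\omega\lambda I)$, and the factors with $\omega\neq1$ are invertible on $E$. So each left eigenpair of $D^p|_E$ has the form $(\lambda^p,\zeta)$, where $z\tran=\zeta P$ satisfies $z\tran D=\lambda z\tran$. Since $p$ is separating, $\lambda^p>0$ implies $\lambda>0$. In particular, $\lambda^p=1$ implies $\lambda=1$.

For large $p$, some closed walk of length $p$ at $o$ visits every vertex. Varying one input along it shows that, for each $i$, the set $z\tran\V_p$ contains a translate of $\lambda^kz\tran H\U^{(i)}$ for some $k$. Thus (G1) gives (C1)--(C3).

For (C4), consider the compact set of real unit vectors $z$ with $z\tran D=z\tran$. By (G2) and compactness, there are $\delta>0$ and finitely many input sequences following closed walks, such that for each such $z$ one of them has $\sum_kz\tran Hh_k\geq\delta$. Suppose that this sequence has length $l$. Go from $o$ to its starting vertex in $m$ steps, repeat it $\lfloor(p-2m)/l\rfloor$ times, and return to $o$ in the remaining steps, whose number lies between $m$ and $m+l-1$. On the two connecting walks, use one fixed input for each vertex. Their contribution is bounded independently of $p$ and $z$. So the total is positive for all large $p$, uniformly in $z$. This proves (C4), and hence the claim.

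Finally, use (G0) to write the target as $y=D^Nw+r$, where $r$ is produced along a walk of length $N$ from some vertex $j$. Fix inputs along a walk from the initial vertex to $o$, and along a walk from $o$ to $j$. The second sequence acts on $Px$ as an invertible affine map. By the claim, we can insert closed walks at $o$ between the two sequences so that $Px=Pw$ on arrival at $j$. The $N$ inputs that produce $r$ then lead to $y$.\hfill$\square$

\end{document}
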